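# At Which Uncertainty Radii Does the Robust von Neumann Minimax Theorem Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust von Neumann minimax theorem of Jeyakumar, Li and Lee equates the robust and optimistic values of a zero-sum game with uncertain payoffs. We study the set of uncertainty radii at which this equality holds. For each compact convex uncertainty set that contains zero and acts on a block of the payoff matrix, we prove an alternative. Either the equality holds at all radii in all games containing the block, or every finite union of closed intervals containing zero is the set of radii of some such game. For the concave-like condition behind the theorem we prove a trichotomy, under a regularity assumption that covers ellipsoids and unitarily invariant norms. We also list all possible sets of radii for $\ell_p\to\ell_q$ operator norms, for general matrix norms and for affine box uncertainty.

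**Key words.** Robust von Neumann minimax theorem, uncertainty radius, concave-like condition, matrix norm uncertainty, semialgebraic sets.

## 1 Introduction

Consider a zero-sum game whose $(n\times m)$ payoff matrix is only known to lie in $M_0+\rho\mathcal D$, where $\mathcal D$ is a compact convex set containing $0$ and $\rho\ge0$ is the uncertainty radius. With $S^n$ the unit simplex of $\mathbb R^n$, its robust and optimistic values are

$$\gamma_R(\rho)=\min_{x\in S^n}\max_{y\in S^m}\max_{\Delta\in\mathcal D}x^T(M_0+\rho\Delta)y,\qquad \gamma_O(\rho)=\max_{\Delta\in\mathcal D}\max_{y\in S^m}\min_{x\in S^n}x^T(M_0+\rho\Delta)y.$$

Always $\gamma_O\le\gamma_R$. Jeyakumar, Li and Lee [11, Theorem 2.2] showed that the two values agree after every linear perturbation $x^Ta$ of the payoff if and only if the payoff is concave-like in $(y,\Delta)$ in the sense of Fan [7]. They verified this condition for four classes of uncertainty, including the matrix 1-norm ball of any radius.

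What happens to "any radius" for other uncertainty sets? Writing $e$ for the vector of ones, define

$$E(M_0)=\{\rho\ge0:\gamma_R(\rho)=\gamma_O(\rho)\},\qquad C(M_0)=\bigcap_{a\in\mathbb R^n}E(M_0+ae^T).$$

Thus $E$ consists of the radii at which the robust minimax equality holds, and $C$ of those at which the concave-like condition holds. Both sets are closed by continuity, and both contain $0$ by von Neumann's theorem. By analogy with the radius of robust feasibility [8], one might expect them to be intervals. Our aim is to find out which sets they can be.

Call a subset of $[0,\infty)$ *admissible* if it contains $0$ and is a finite union of closed intervals, points and half-lines included. Its *gaps* are the components of its complement in $[0,\infty)$. In the first two results below, $\mathcal D$ is fixed and acts on a block of a matrix whose other entries are certain.

1. **The equality (Theorem 2.2).** Either $E=[0,\infty)$ in every game, or every admissible set is the set $E$ of some game. So no uncertainty set guarantees a threshold radius, except when the equality never fails. In the second case, $E$ can have $2^k$ components with $O(k)$ strategies, and for a rational polytope $\mathcal D$ it is coNP-hard to decide whether $E=[0,\infty)$.

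2. **The concave-like condition (Theorem 3.2).** For regular sets, defined in Section 3, there are three cases. If the columns of the block are equally uncertain, $C$ is an interval with an explicit endpoint. If they are proportionally uncertain, $C$ has a bounded number of gaps. Otherwise, on any bounded range, $C$ can be any admissible set without isolated positive points.

3. **Particular classes (Section 4).** We list the possible sets $E$ for every $\ell_p\to\ell_q$ operator norm on the whole matrix. If the norm may be chosen freely, a single $2\times2$ game gives every closed set containing $0$. For boxes with $d$ independent radii, one obtains exactly the closed semialgebraic subsets of $\mathbb R^d_+$ containing the origin.

The closest earlier work gives conditions under which equalities of this type hold. Besides [11], it includes the results on constraint-wise uncertainty in [2, 3] and the convexity criterion of [4] for optimality of static robust solutions. The alignment property that separates our two alternatives is an analogue of the simultaneous solvability property of [9], and its sufficiency is a standard minimax argument. To our knowledge, the dependence on the radius has not been studied. Universality theorems are known for other objects in game theory, such as Nash equilibria [6] and values of polynomial games [1]. Exponentially many breakpoints in parametric linear programs go back to Murty [12], and our Corollary 2.1 uses the tent-map representation of the parabola found in [15].

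## 2 An All-or-Anything Theorem under Uncertainty

We first fix notation. Vector inequalities are entrywise, $e_j$ is the $j$th unit vector, $t_+=\max\{t,0\}$, and $\operatorname{val}M=\min_x\max_yx^TMy$. Put $\Phi(x,y)=\max_{\Delta\in\mathcal D}x^T(M_0+\rho\Delta)y$. For fixed $y$, the convex-concave minimax theorem [7] lets us exchange $x$ and $\Delta$, so

$$\gamma_R=\min_{x\in S^n}\max_{y\in S^m}\Phi(x,y),\qquad\gamma_O=\max_{y\in S^m}\min_{x\in S^n}\Phi(x,y).\tag{2.1}$$

In Sections 2 and 3, $\mathcal D\subseteq\mathbb R^{r\times s}$ is compact and convex, $0\in\mathcal D$, and $L$ bounds the absolute values of the entries of its members. A *$\mathcal D$-game* is a matrix $M_0\in\mathbb R^{n\times m}$ with $n\ge r$ and $m\ge s$. Each $\Delta\in\mathcal D$ acts on its upper left block. The uncertainty of column $j$ is measured by the nonnegative sublinear function

$$h_j(z)=\max_{\Delta\in\mathcal D}z^T\Delta e_j,\qquad z\in\mathbb R^r,\quad j=1,\dots,s.$$

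We call $\mathcal D$ *aligned* if, for each $z\in\mathbb R^r_+$, a single $\Delta\in\mathcal D$ attains all of $h_1(z),\dots,h_s(z)$. The matrix 1-norm ball, products of column sets and sets with an entrywise largest element are aligned. These are the situations that arise in [11, Section 3].

We shall use the following error bound.

**Theorem 2.1.** ([10]; [13, Theorem 10.5]) *Let $g_1,\dots,g_I$ be affine and let $\Pi=\{w:g_i(w)\le0\text{ for all }i\}$ be nonempty. There is $H>0$ such that every $w$ lies within $\ell_\infty$-distance $H\max_ig_i(w)_+$ of $\Pi$. For rational data one can take $\log_2H$ to be a fixed polynomial in the encoding length.*

The next proposition turns the contact set of two concave functions into a set of radii. The game in its proof imposes two constraints on Player I. One involves a single uncertain column, so its worst case is realized by one matrix. The other involves all the uncertain columns, and its worst case is not.

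**Proposition 2.1.** *Suppose that $\mathcal D$ is not aligned. Let $\psi\le\varphi$ be continuous, concave, piecewise linear functions on $[0,1]$ with $\psi\le\psi(0)=1$ and $\psi(1)=0$. Then some $\mathcal D$-game has*

$$E=\{0\}\cup\{\psi(\xi)/\xi:\ 0<\xi<1,\ \varphi(\xi)=\psi(\xi)\}.$$

*Proof.* Choose $z^*\ge0$ at which alignment fails, and put $c_j=h_j(z^*)$ and $c=\sum_jc_j$. Some $c_j$ is positive, since otherwise $\Delta=0$ would attain them all. Say $c_1>0$.

*The game.* Let $\Pi=\{w\in\mathbb R^N:g_i(w)\le0,\ i=1,\dots,I\}$ be a polytope with coordinates $w=(z,p,\xi,v)$ whose projection to $(z,p,\xi)\in\mathbb R^r\times\mathbb R^s\times\mathbb R$ is given by

$$0\le\xi\le1,\quad z=\xi z^*,\quad p\ge-e,\quad p_1\le c_1\varphi(\xi),\quad e^Tp\le c\,\psi(\xi).\tag{2.2}$$

The auxiliary variables $v$ may be absent. With $H$ from Theorem 2.1, set

$$K=s(1+H+rLH)/c_1,\qquad\varepsilon=1/(2K+H).$$

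Choose $T>0$ and $b\in\mathbb R^N$ with $b_1=\dots=b_r=0$ so that $\Pi$ lies in the simplex

$$W=\{b+T(x_1,\dots,x_N):x\in S^{N+1}\}.$$

Every affine function of $w\in W$ is a linear function of $x\in S^{N+1}$. We may therefore define $M_0$ by requiring the entries of $Tx^TM_0$ to be

$$-\varepsilon\xi-p_j\quad(j=1,\dots,s),\qquad-\varepsilon\xi+g_i(w)\quad(i=1,\dots,I),\qquad-\varepsilon\xi.$$

Since $z=T(x_1,\dots,x_r)$, we obtain

$$T\operatorname{val}(M_0+\rho\Delta)=\min_{w\in W}\{-\varepsilon\xi+\eta_\Delta(w)\},\qquad T\gamma_R=\min_{w\in W}\{-\varepsilon\xi+\eta(w)\},$$

where

$$\eta_\Delta(w)=\max_{i,j}\{0,\,g_i(w),\,\rho z^T\Delta e_j-p_j\},\qquad\eta(w)=\max_{i,j}\{0,\,g_i(w),\,\rho h_j(z)-p_j\}.$$

By concavity, $\psi(\xi)/\xi=1/\xi+(\psi(\xi)-1)/\xi$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. Fix $\rho>0$, and let $\xi_0\in(0,1)$ satisfy $\psi(\xi_0)=\rho\xi_0$.

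*The robust value.* Given $w\in W$, write $\eta=\eta(w)$ and choose $w'=(z',p',\xi',v')\in\Pi$ within distance $H\eta$ of $w$. As $h_j(z')=\xi'c_j$,

$$\rho\xi'c_j-p_j'\le(1+\rho)(1+H+rLH)\eta.\tag{2.3}$$

Summing over $j$ and dividing by $c\ge c_1$ gives $\rho\xi'-\psi(\xi')\le(1+\rho)K\eta$.

The convex function $t\mapsto\rho t-\psi(t)$ is at most $-1$ at $0$ and vanishes at $\xi_0$. It is therefore at least $(t-\xi_0)/\xi_0$ for $t\ge\xi_0$. Since $\xi_0(1+\rho)=\xi_0+\psi(\xi_0)\le2$, it follows that $\xi'\le\xi_0+2K\eta$. Hence

$$\xi\le\xi_0+\eta/\varepsilon,\tag{2.4}$$

and so $T\gamma_R\ge-\varepsilon\xi_0$. Conversely, $\Pi$ contains a point with $\xi=\xi_0$ and $p_j=\rho\xi_0c_j$, and there $\eta=0$. Thus $T\gamma_R=-\varepsilon\xi_0$.

*Case $\varphi(\xi_0)=\psi(\xi_0)$.* Let $\Delta$ attain $h_1(z^*)$, and repeat the preceding estimate with $\eta=\eta_\Delta(w)$. Inequality (2.3) still holds for $j=1$, and it gives $\rho\xi'-\varphi(\xi')\le(1+\rho)K\eta$. The function $\rho t-\varphi(t)$ is also convex, at most $-1$ at $0$, and zero at $\xi_0$. So (2.4) holds again. Therefore $T\operatorname{val}(M_0+\rho\Delta)\ge-\varepsilon\xi_0$, and $\rho\in E$.

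*Case $\varphi(\xi_0)>\psi(\xi_0)$.* For any $\Delta\in\mathcal D$, put $p_j(\xi)=\max\{-1,\rho\xi z^{*T}\Delta e_j\}$. Then $p_j(\xi_0)\le\rho\xi_0c_j$ for all $j$, with strict inequality for some $j$ by the choice of $z^*$. So the last two inequalities of (2.2) are strict at $\xi_0$, and they remain valid at some $\xi\in(\xi_0,1)$. The corresponding point of $\Pi$ has $\eta_\Delta=0$, whence $\operatorname{val}(M_0+\rho\Delta)<\gamma_R$. The maximum over $\Delta$ is attained, so $\rho\notin E$. □

**Theorem 2.2. (All-or-Anything Theorem)** *Let $\mathcal D$ be a compact convex set containing $0$.*

(i) *If $\mathcal D$ is aligned, then $E=C=[0,\infty)$ for every $\mathcal D$-game.*

(ii) *If $\mathcal D$ is not aligned, then every admissible set equals $E$ for some $\mathcal D$-game. If $\mathcal D$ is also semialgebraic, no other sets occur.*

*Proof.* (i) Here $\Phi(x,y)=x^TM_0y+\rho\sum_{j\le s}y_jh_j(x_1,\dots,x_r)$ is convex in $x$ and linear in $y$. So the two values in (2.1) agree for every $M_0$.

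(ii) Let $Z$ be admissible. Identify each $\xi\in[0,1]$ with the radius $(1-\xi^2)/\xi\in[0,\infty]$. Let $\psi$ interpolate $1-\xi^2$ linearly at the nodes corresponding to $0$, $\infty$ and the endpoints of the gaps of $Z$. Let $\varphi$ use the same nodes and one further node inside each gap.

By strict concavity, $\varphi\ge\psi$, with strict inequality exactly on the open intervals corresponding to gaps. The function $\psi(\xi)/\xi$ agrees with $(1-\xi^2)/\xi$ at the nodes of $\psi$, so it maps these intervals onto the gaps. Proposition 2.1 now gives $E=Z$.

If $\mathcal D$ is semialgebraic, then so is the closed set $E$, by the Tarski–Seidenberg theorem [5]. Hence $E$ is admissible. □

Complicated sets of radii do not require large games.

**Corollary 2.1.** *Fix a set $\mathcal D$ that is not aligned.*

(i) *For each $k\ge1$ there is a $\mathcal D$-game with $O(k)$ rows and columns for which $E$ consists of exactly $2^k$ points.*

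(ii) *If $\mathcal D$ is a rational polytope, then deciding whether a rational $\mathcal D$-game has $E=[0,\infty)$ is coNP-hard.*

*Proof.* Let $\tau(t)=1-|2t-1|$, and let $q_j$ interpolate $t(1-t)$ linearly at the multiples of $2^{-j}$ in $[0,1]$. Comparing values at the nodes gives $4q_{j+1}=\tau+q_j\circ\tau$. Moreover, all slopes of $t+q_j(t)$ are at least $2^{-j}$.

Consider the system, equivalent to $O(k)$ linear inequalities,

$$v_0=\xi,\qquad0\le v_i\le\tau(v_{i-1})\quad(i=1,\dots,k),\tag{2.5}$$

and put $d_i=\tau(v_{i-1})-v_i\ge0$. Then $4q_{k-i+1}(v_{i-1})\ge v_i+q_{k-i}(v_i)+2^{i-k}d_i$. Multiplying by $4^{-i}$ and summing, with $q_0=0$, gives

$$q_k(\xi)\ge\sum_{i=1}^k4^{-i}v_i+4^{-k}\sum_{i=1}^kd_i,\tag{2.6}$$

with equality when all $d_i$ vanish. So $q_k(\xi)$ is the maximum of $\sum_{i=1}^k4^{-i}v_i$ subject to (2.5). In both parts we take $\psi=1-\xi+q_k$.

(i) Let $\varphi=1-\xi+q_{k+1}$. It agrees with $\psi$ exactly at the multiples of $2^{-k}$. Using one system of the form (2.5) for each function, we can describe $\Pi$ by $O(k)$ variables and inequalities. Apply Proposition 2.1.

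(ii) Take a formula in conjunctive normal form with $k$ variables. Assign to the positive and negative literals of variable $i$ the affine functions

$$\tfrac14(1-v_i)\pm\tfrac12\left(v_{i-1}-\tfrac12\right)=\tfrac14d_i+\left(\pm\left(v_{i-1}-\tfrac12\right)\right)_+.$$

Add these within each clause, and let $g(v)\ge0$ be the smallest of the sums. Define

$$\varphi(\xi)=1-\xi+\max\Big\{\sum_{i=1}^k4^{-i}v_i+4^{-k}g(v):v\text{ satisfies (2.5)}\Big\}.$$

This function is concave, piecewise linear and at least $\psi$.

Suppose the formula is unsatisfiable. For any $v$, the assignment "variable $i$ is true when $v_{i-1}>\frac12$" falsifies a clause, so $g(v)\le\sum_id_i$. By (2.6), $\varphi=\psi$.

Suppose instead that it has a satisfying assignment. Each point of $(0,1)$ has a $\tau$-preimage in $(0,\frac12)$ and one in $(\frac12,1)$. Working backwards, we find $\xi\in(0,1)$ whose iterates $v_0,\dots,v_{k-1}$ lie strictly on the sides of $\frac12$ prescribed by the assignment. There all $d_i=0$ and $g(v)>0$, so $\varphi(\xi)>\psi(\xi)$.

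Thus $E=[0,\infty)$ exactly when the formula is unsatisfiable. Alignment fails on the relatively open set where $\max_\Delta z^T\Delta e<\sum_jh_j(z)$, so $z^*$ and the $c_j$ can be taken rational. By Theorem 2.1, the game can then be written down in polynomial time. □

**Example 2.1.** The set $\mathcal D=\{(u,-u):|u|\le1\}\subset\mathbb R^{1\times2}$ is not aligned. So two uncertain entries already produce all of the behaviour above. Yet any one radius can be tested by three linear programs. Indeed, $\gamma_R$ is the value obtained by raising both entries by $\rho$, and in $\gamma_O$ one may take $u=\pm1$ according to the sign of $y_1-y_2$.

For instance, let
$$M_0=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$
Then $\gamma_R=\min\{\frac{1+\rho}3,1\}$ and $\gamma_O=\max\{\frac{1+\rho}{3+2\rho},\min\{\rho-1,1\}\}$, so $E=\{0\}\cup[2,\infty)$.

## 3 A Trichotomy for the Concave-like Condition

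The set $C$ can be much better behaved than $E$. Call $\mathcal D$ *regular* if $s\ge2$ and, at every $z>0$,

- each $h_j$ is positive and differentiable, and
- no $\Delta\in\mathcal D$ attains two of $h_1(z),\dots,h_s(z)$.

Every smooth, strictly convex body with $0$ in its interior is regular. Strict convexity makes the maximizers unique, and smoothness prevents a boundary point from having both $ze_j^T$ and $ze_k^T$ as normals. The ball of a unitarily invariant norm is also regular, because $\max_\Delta z^T\Delta y$ is then a constant multiple of $\|z\|_2\|y\|_2$.

For a $\mathcal D$-game and $x\in\mathbb R^n$, write $z=(x_1,\dots,x_r)$ and $\ell_j(x)=x^TM_0e_j$. Put

$$F_j(x)=\ell_j(x)+\rho h_j(z)\quad(j\le s),\qquad F=\max_{j\le s}F_j,\qquad f=\max_{j>s}\ell_j,$$

with $f=-\infty$ if $m=s$.

**Theorem 3.1. (Characterization)** *Let $\mathcal D$ be regular and let $\rho>0$. The following are equivalent:*

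(1) $\rho\in C$;

(2) *$F$ is differentiable at every $x>0$ with $F(x)>f(x)$.*

*Proof.* [(2) ⇒ (1)] A linear perturbation adds the same linear function to $F$ and $f$, and so preserves (2). It therefore suffices to show that $\rho\in E$.

Let $\gamma=\gamma_R=\min_{S^n}\max\{F,f\}$. If $f\ge\gamma$ on $S^n$, the certain columns alone give $\gamma_O\ge\gamma$. Otherwise, for small $\delta>0$, let $x_\delta$ minimize $F$ on the nonempty compact convex set

$$W_\delta=\{x\in S^n:x\ge\delta e,\ f(x)\le\gamma-\delta\}.$$

Then $F(x_\delta)\ge\gamma>f(x_\delta)$, so $F$ is differentiable at $x_\delta$. Choose $j\le s$ and $\Delta$ such that $g=(M_0+\rho\Delta)e_j$ satisfies $g^Tx_\delta=F(x_\delta)$. Since $g^Tx\le F(x)$ everywhere, $g=\nabla F(x_\delta)$. Optimality of $x_\delta$ gives $g^Tx\ge g^Tx_\delta\ge\gamma$ on $W_\delta$.

Let $\delta\downarrow0$ along a sequence on which $j$ is constant and $\Delta$ converges. In the limit, $\max\{g^Tx,f(x)\}\ge\gamma$ for all positive $x\in S^n$, and hence on all of $S^n$. So $\operatorname{val}(M_0+\rho\Delta)\ge\gamma$.

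[(1) ⇒ (2)] Suppose that (2) fails at $x^*$. By homogeneity we may assume $x^*\in S^n$. Let $J=\{j\le s:F_j(x^*)=F(x^*)\}$. The gradients $g_j=\nabla F_j(x^*)$, $j\in J$, are not all equal, so their convex hull contains a point $g$ different from each of them. We have $g^Tx\le F(x)$, with equality at $x^*$. Hence the game perturbed by $a=-g$ has robust value $0$.

By (1), there are $\Delta\in\mathcal D$ and $y\in S^m$ with $(M_0+\rho\Delta)y\ge g$. On the other hand,

$$x^{*T}(M_0+\rho\Delta)y\le F(x^*)=x^{*T}g.$$

As $x^*>0$, it follows that $(M_0+\rho\Delta)y=g$. It also follows that $y$ is supported on those $j\in J$ for which $\Delta$ attains $h_j(z^*)$. By regularity, $y=e_j$ for one such $j$, and then $g=g_j$. This is a contradiction. □

**Theorem 3.2. (Trichotomy)** *Let $\mathcal D$ be regular, and compare $h_1,\dots,h_s$ on the positive orthant.*

(a) *Suppose that they all equal one function $h$. Then every $\mathcal D$-game has $C=\{\rho\ge0:\rho\le\rho^*\}$, where*

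$$\rho^*=\inf_{x\in X}\frac{(f(x)-\ell(x))_+}{h(z)}.$$

*Here $\ell=\max_{j\le s}\ell_j$, and $X$ is the set of $x>0$ at which $\ell$ is not differentiable. Every $\rho^*\in[0,\infty]$ occurs.*

(b) *Suppose that they are proportional but not all equal. Then $C$ always has at most $\binom s2$ gaps, and for some $\mathcal D$-game it is not an interval.*

(c) *Suppose that they are not all proportional. Let $R>0$, and let $Z$ be admissible with no isolated point in $(0,\infty)$. Then some $\mathcal D$-game with $r+2$ rows has $C\cap[0,R]=Z\cap[0,R]$.*

*Proof.* (a) Here $F=\ell+\rho h$, so the formula follows from Theorem 3.1. The zero matrix gives $\rho^*=\infty$. For the other values, take $\ell_1=x_{r+1}-x_{r+2}$, $\ell_2=\dots=\ell_s=0$ and $f=t\,e^Tz$. Then $\rho^*=t\inf_{z>0}e^Tz/h(z)$, which covers $[0,\infty)$ as $t\ge0$ varies.

(b) Write $h_j=c_jh$ with $c_j>0$. For $j\ne k$, let $I_{jk}$ be the set of $\rho>0$ for which $F_j(x)=F_k(x)=F(x)>f(x)$ at some $x>0$. It is the image, under the continuous map $(x,t)\mapsto t/h(z)$, of the convex set

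$$\{(x,t)>0:\ \ell_j(x)+c_jt=\ell_k(x)+c_kt\ge\ell_i(x)+c_it\ \ (i\le s),\quad \ell_j(x)+c_jt>f(x)\}.$$

So $I_{jk}$ is an interval.

Let $I'_{jk}$ be defined in the same way, with the added requirement $\nabla F_j(x)\ne\nabla F_k(x)$. If $c_j=c_k$, the difference of the gradients is constant, so $I'_{jk}$ is $I_{jk}$ or empty. Now let $c_j>c_k$, and suppose that at some $\rho\in I_{jk}$ both the values and the gradients agree at a point $x>0$. The convex function $F_j-F_k$ then has minimum $0$ on the positive orthant. It is therefore positive there at every larger radius, so $\rho=\max I_{jk}$. Thus $I'_{jk}$ is an interval in all cases. By Theorem 3.1, the complement of $C$ is the union of these $\binom s2$ intervals.

For the last claim, say $c_1=\max_jc_j>c_2$. Fix $z^0>0$, and take $n=r+1$, $m=s$, $\ell_2=\nabla h(z^0)^Tz-x_{r+1}$, and all other $\ell_j=0$. Then $F=\max\{F_1,F_2\}$ for $x>0$, and the two gradients always differ. Since $\nabla h(z^0)^Tz\le h(z)$ with equality at $z^0$, the equation $F_1=F_2$ has a positive solution exactly when $\rho(c_1-c_2)<1$. Hence $C=\{0\}\cup[1/(c_1-c_2),\infty)$.

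(c) After adding $[R+1,\infty)$ to $Z$ and increasing $R$, we may assume that the gaps of $Z$ are $(\alpha_i,\beta_i)$, $i=1,\dots,k$, where

$$0=\beta_0\le\alpha_1<\beta_1<\dots<\alpha_k<\beta_k<\alpha_{k+1}=R.$$

Differentiable convex functions are continuously differentiable, and some ratio of the $h_j$ is nonconstant. So, after renumbering, there are $z^0>0$ and $d\in\mathbb R^r$ such that $\kappa=h_2/h_1$ satisfies $0<\kappa(z^0)<1$ and $\nabla\kappa(z^0)^Td=1$. For small $\varepsilon>0$, put

$$z^i=z^0+i\varepsilon d>0\quad(0\le i\le k+1),\qquad\lambda_l=\kappa(z^0)+(l+\tfrac12)\varepsilon\in(0,1)\quad(0\le l\le k).$$

Define

$$\chi(z)=\min_{\theta\ge0}\Big\{\sum_i\theta_ih_2(z^i)+L\Big\|z-\sum_i\theta_iz^i\Big\|_1\Big\}.$$

By sublinearity, $\chi\ge h_2$, with equality at each $z^i$. By linear programming duality, $\chi$ is a maximum of finitely many linear functions.

Write $x=(z,p_1,p_2)$, and take

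$$\ell_1=-p_1,\qquad\ell_2=-p_2,\qquad\ell_j=-p_1-(RL+1)e^Tz\quad(3\le j\le s).$$

Then $F_j<F_1$ for $j\ge3$, $x>0$ and $\rho\le R$. To each $l=0,\dots,k$ attach the two triples $(t,\lambda,w)=(\beta_l,\lambda_l,z^l)$ and $(\alpha_{l+1},\lambda_l,z^{l+1})$. Choose the certain columns so that

$$f(x)=\max_{(t,\lambda,w)}\frac{t\big(\chi(z)-\lambda\nabla h_1(w)^Tz\big)+\lambda p_1-p_2}{1-\lambda}.\tag{3.1}$$

Let $\rho>0$ lie in $[\beta_l,\alpha_{l+1}]$. The inequality

$$(1-\lambda_l)f(x)\ge t\big(h_2(z)-\lambda_lh_1(z)\big)+\lambda_lp_1-p_2$$

holds when $t$ is either endpoint of this interval, and hence for $t=\rho$. It then reads $F_2\le\lambda_lF_1+(1-\lambda_l)f$. So $F=F_1$ near every $x>0$ with $F(x)>f(x)$, and $\rho\in C$ by Theorem 3.1.

Now let $\rho\in(\alpha_i,\beta_i)$, and take $x=(z^i,\rho h_1(z^i),\rho h_2(z^i))$. Here $F=F_1=F_2=0$, and $\nabla F_1\ne\nabla F_2$. It remains to show that $f(x)<0$. For a triple attached to $l$, the numerator in (3.1) equals

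$$(t-\rho)\,h_1(z^i)\big(\kappa(z^i)-\lambda_l\big)+t\lambda_l\big(h_1(z^i)-\nabla h_1(w)^Tz^i\big).$$

We have $\kappa(z^i)-\lambda_l=(i-l-\frac12)\varepsilon+o(\varepsilon)$, and $t-\rho$ has the sign opposite to $i-l-\frac12$. So the first term is at most $-c_0|t-\rho|\varepsilon$ for a constant $c_0>0$.

The second term is $o(\varepsilon)$, because $\nabla h_1$ is continuous and $\nabla h_1(w)^Tw=h_1(w)$. If $t\in\{\alpha_i,\beta_i\}$, this term vanishes, since then $w=z^i$ or $t=0$. For every other $t$, the distance $|t-\rho|$ is bounded below on the gap. Hence one sufficiently small $\varepsilon$ gives $f(x)<0$ for all $\rho$ in all gaps. By Theorem 3.1, these radii are not in $C$. □

**Remark 3.1.** For a full-dimensional ellipsoid centred at $0$, we have $h_j(z)=(z^T\Sigma_jz)^{1/2}$, where $\Sigma_j$ is the diagonal block of the shape matrix belonging to column $j$. The three cases are that the $\Sigma_j$ are equal, merely proportional, or neither. We do not claim that the bound in (b) is sharp, and we leave open the classification of $C$ for a fixed $\mathcal D$ that is not regular.

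## 4 Classes of Radius Theorems

We now give complete lists of the possible sets of radii for three classes of uncertainty. In the first two, every entry of the payoff matrix is uncertain.

### 4.1 Operator Norm Uncertainty

Let $1\le p,q\le\infty$. For a game of any size, let

$$\mathcal D=\{\Delta\in\mathbb R^{n\times m}:\|\Delta y\|_q\le\|y\|_p\text{ for all }y\}.$$

The case $p=q=1$ is that of [11, Theorem 3.1].

**Theorem 4.1. (Radius Theorem I)** *As $M_0$ ranges over matrices of all sizes, the sets $E$ that occur are exactly:*

(i) *$[0,\infty)$, if $p=1$;*

(ii) *$\{0\}$ and $[0,\infty)$, if $p>1$ and $q=\infty$;*

(iii) *all admissible sets, if $p>1$ and $1<q<\infty$;*

(iv) *all unbounded admissible sets, if $p>1$ and $q=1$.*

*Proof.* With $q'$ conjugate to $q$, we have $\Phi(x,y)=x^TM_0y+\rho\|x\|_{q'}\|y\|_p$. For $p=1$ this is affine in $y\in S^m$, which gives (i).

Let $p>1$ and $\rho>0$, and put $\mu(c)=\min_{x\in S^n}\{c^Tx+\rho\|x\|_{q'}\}$. If $y$ is not a vertex of $S^m$, then $\|y\|_p<1$, so $\Phi(x,y)<\max_j\Phi(x,e_j)$ for every $x\in S^n$. By (2.1),

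$$\rho\in E\iff\gamma_R=\max_j\mu(M_0e_j).\tag{4.1}$$

If $q=\infty$, then $\|x\|_{q'}=1$ and this condition does not depend on $\rho$. The zero matrix and the $2\times2$ identity give the two sets in (ii).

Let $q<\infty$. By Hölder's inequality, $\mu(c)$ is the unique $t$ with $\|(te-c)_+\|_q=\rho$. For $q>1$, the unique minimizer has $x_i$ proportional to $(t-c_i)_+^{q-1}$. For $q=1$, the minimizers are the $x\in S^n$ with $x_i=\|x\|_\infty$ when $c_i<t$ and $x_i=0$ when $c_i>t$.

*Necessity.* The closed set $E$ is definable in the real exponential field. Every definable subset of the line is a finite union of points and intervals [14], so $E$ is admissible. If $q=1$ and $\rho$ is large, the uniform vector is a minimizer for every column at once. Then (4.1) holds, so $E$ is unbounded.

*Sufficiency.* The number $t-c_i$ has the sign of $\rho-\rho_i$, where $\rho_i=\|(c_ie-c)_+\|_q$. Say that row $i$ *enters* at $\rho_i$. Any entry radii $0=\rho_1\le\rho_2\le\cdots\le\rho_n$ can be obtained by choosing $c_1\le c_2\le\cdots\le c_n$ in turn.

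Let $Z$ be a set in the list. Take one row entering at $0$. For each gap $(\alpha,\beta)$, take two further rows $i$ and $k$ and a number $K\in(0,1]$, as follows. Row $i$ enters at $\alpha$.

- If $q>1$, row $k$ enters inside the gap. For $\rho>\alpha$, the ratio $x_k/x_i$ at the minimizer is first zero and then increases strictly towards $1$. Let $K$ be its limit as $\rho\to\beta$.
- If $q=1$, row $k$ enters at $\beta$, and $K=1$.

For $\rho$ in the gap, every minimizer has $Kx_i>x_k$. For positive $\rho\in Z$, some minimizer has $Kx_i\le x_k$ for all gaps at once. When $q=1$, take the uniform distribution on the first row and the rows of the gaps lying to the left of $\rho$.

Let the columns of $M_0$ be $c$ and, for each gap, $c+(c_k-c_i)(Ke_i-e_k)$. Each added column is entrywise at most the vector obtained from $c$ by exchanging $c_i$ and $c_k$. By symmetry of the norm, $\max_j\mu(M_0e_j)=\mu(c)$. Also, $\gamma_R=\mu(c)$ exactly when some minimizer for $c$ satisfies all the inequalities $Kx_i\le x_k$. By (4.1), $E=Z$. □

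**Remark 4.1.** The set $E$ depends only on $\Phi$. So the case $p=q=2$ covers the Frobenius norm and all other Schatten norms, as well as the spectral norm.

### 4.2 General Matrix Norm Uncertainty

If the norm is unrestricted, the set of radii can be, for instance, a Cantor set.

**Theorem 4.2. (Radius Theorem II)** *Let $M_0=\operatorname{diag}(2,1)$. For every closed set $Z\subseteq[0,\infty)$ containing $0$, there is a norm on $\mathbb R^{2\times2}$ whose unit ball gives $E=C=Z$.*

*Proof.* Let $B_1$ and $B_2$ be the filled ellipses with support functions $h_1(x)=(4x_1^2+x_2^2)^{1/2}$ and $h_2(x)=(x_1^2+4x_2^2)^{1/2}$. For $x=(t,1-t)$, put

$$F_1=2t+\rho h_1(x),\qquad F_2=1-t+\rho h_2(x).$$

On $[\frac15,\frac45]$, $F_1$ is strictly increasing and $F_2$ is strictly decreasing. Also, $F_1<F_2$ for $t<\frac13$ and $F_1>F_2$ for $t\ge\frac12$. So the two functions agree at a single point $t(\rho)$, which minimizes their maximum. The relation $\rho=(3t-1)/(h_2-h_1)$ shows that $t(\cdot)$ is a homeomorphism from $[0,\infty)$ onto $[\frac13,\frac12)$.

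Let $T=t(Z)\cup\{\frac12\}$, a compact set. Let $G(t)$ be the matrix with columns $\nabla h_1(x)$ and $\nabla h_2(x)$. Define $\mathcal D$ as the convex hull of the matrices

$$(b,0)\quad(b\in B_1),\qquad(0,b)\quad(b\in B_2),\qquad\pm G(t)\quad(t\in T).$$

This set is compact and symmetric with nonempty interior, so it is the unit ball of a norm. Its columns have support functions $h_1$ and $h_2$. A member of $\mathcal D$ attains both of them at $(t,1-t)$ if and only if one of the listed matrices does, that is, if and only if $t\in T$.

Let $\rho\in Z$ and $a\in\mathbb R^2$, and let $x^*$ minimize $\max\{F_1,F_2\}+a^Tx$ on $S^2$. Both columns are active only at $t(\rho)\in T$. So one $\Delta$ attains $h_j(x^*)$ for all active $j$, and $(M_0+\rho\Delta)e_j=\nabla F_j(x^*)$ for these $j$. By first-order optimality, $x^*$ also minimizes the maximum of the active linearizations plus $a^Tx$, with the same value. Hence $\rho\in C$.

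Let $\rho\notin Z$, and suppose that $(M_0+\rho\Delta)y\ge\gamma_Re$ for some $\Delta$ and $y\in S^2$. Evaluating at $t(\rho)\notin T$ shows that $y=e_j$ for some $j$. This is impossible, because $\min_{S^2}F_j<\gamma_R$ for both $j$. Hence $\rho\notin E$. □

### 4.3 Affine Box Uncertainty

Finally, let $M(u)=M_0+\sum_{k=1}^du_kM_k$ with $|u_k|\le\rho_k$, so that each parameter has its own radius. The sets $E$ and $C$ are defined as before, and now lie in $\mathbb R^d_+$.

**Theorem 4.3. (Radius Theorem III)** *The sets $E$ and $C$ are closed, are semialgebraic and contain $0$. Conversely, for every set $Z\subseteq\mathbb R^d_+$ with these three properties, there are matrices $M_0,\dots,M_d$ with $E=C=Z$.*

*Proof.* The first statement follows from continuity, the Tarski–Seidenberg theorem and von Neumann's theorem.

By the finiteness theorem [5, Theorem 2.7.2], $Z$ is a finite union of sets $\{\rho:P_{li}(\rho)\ge0\text{ for all }i\}$, each defined by finitely many polynomials. Write $P_{li}(u)=\sum_{|\nu|\le D}P_{li\nu}u^\nu$. Let $N(u)y\ge0$ denote the following system in the variables $y_{l,\nu}$:

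$$\pm(y_{l,\nu+e_k}-u_ky_{l,\nu})\ge0\quad(|\nu|<D),\qquad\sum_\nu P_{li\nu}y_{l,\nu}\ge0.$$

The first group says that $y_{l,\nu}=y_{l,0}u^\nu$. So, for $\rho\ge0$,

$$\rho\in Z\iff N(\rho)y\ge0\ \text{ for some nonzero }y\ge0.\tag{4.2}$$

Put $\sigma(u)=\sum_ku_k$ and

$$M(u)=\begin{pmatrix}N(u)&0&0\\-e^T&1&-1\\e^T&-1&1\end{pmatrix}+\sigma(u)\,e\,(1,\dots,1,-1).$$

The coefficients of each $u_k$ in $N(u)$ are $0$ or $\pm1$. So every column of $M(u)$ except the last is entrywise nondecreasing in $u$.

Let $\rho\in Z$, and take $y$ from (4.2) with $e^Ty=1$. For every $u$ in the box, the last column of $M(u)$ is at most $M(\rho)(y,0,0)$. Every other column is at most the corresponding column of $M(\rho)$. So, under any linear perturbation $a$, both values equal $\operatorname{val}(M(\rho)+ae^T)$. Hence $\rho\in C$.

Let $\rho\notin Z$, so that $\sigma(\rho)>0$. The penultimate column of $M(\rho)$ and the last column of $M(-\rho)$ have average $\sigma(\rho)e$. Thus $\gamma_R\ge\sigma(\rho)$.

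If $\rho\in E$, then $M(u)(y,\alpha,\beta)\ge\sigma(\rho)e$ for some $u$ in the box and some probability vector $(y,\alpha,\beta)$. Averaging the last two rows gives $(1-2\beta)\sigma(u)\ge\sigma(\rho)$. So $(u,\beta)$ is $(\rho,0)$ or $(-\rho,1)$, and equality holds. The last two rows then force $\alpha=e^Ty+\beta=\frac12$. Therefore $\beta=0$, $u=\rho$ and $y\ne0$. The remaining rows give $N(\rho)y\ge0$, contradicting (4.2). Hence $\rho\notin E$. □

## References

[1] G. Ashkenazi-Golan, E. Solan and A. Zseleva, Characterizing the value functions of polynomial games, arXiv:1910.06798.

[2] A. Beck and A. Ben-Tal, Duality in robust optimization: Primal worst equals dual best, *Operations Research Letters*, **37** (2009), 1–6.

[3] A. Ben-Tal and A. Nemirovski, Robust solutions of uncertain linear programs, *Operations Research Letters*, **25** (1999), 1–13.

[4] D. Bertsimas, V. Goyal and B. Y. Lu, A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization, *Mathematical Programming*, **150** (2015), 281–319.

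[5] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] R. S. Datta, Universality of Nash equilibria, *Mathematics of Operations Research*, **28** (2003), 424–432.

[7] K. Fan, Minimax theorems, *Proceedings of the National Academy of Sciences USA*, **39** (1953), 42–47.

[8] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, The radius of robust feasibility of uncertain mathematical programs: A survey and recent developments, *European Journal of Operational Research*, **296** (2022), 749–763.

[9] J. Grand-Clément, N. Si and S. Wang, Dynamic programming-compatible uncertainty sets in robust Markov decision processes, arXiv:2411.08435.

[10] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, **49** (1952), 263–265.

[11] V. Jeyakumar, G. Y. Li and G. M. Lee, A robust von Neumann minimax theorem for zero-sum games under bounded payoff uncertainty, *Operations Research Letters*, **39** (2011), 109–114.

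[12] K. G. Murty, Computational complexity of parametric linear programming, *Mathematical Programming*, **19** (1980), 213–219.

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[14] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *Journal of the American Mathematical Society*, **9** (1996), 1051–1094.

[15] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks*, **94** (2017), 103–114.
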